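# Harmonic Strided Difference Bound Matrices in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Harmonic Strided Difference Bound Matrix (HSDBM) combines integer difference constraints with single-variable congruences whose divisors form a divisibility chain. Pitchanathan, Cohen, Zinenko and Grosser decide its satisfiability by alternating path closure and GCD-tightening. We show that this can take $n-2$ successive rounds on $n$ variables, and ask whether the problem itself is sequential. It is not. With a third inference rule, we decide satisfiability in $O(\log^3 n)$ parallel depth and $O(n^3\log n)$ arithmetic operations, for every chain of divisors. With all numbers written in binary, the problem lies in $\mathsf{NC}^3$, and it is $\mathsf{LOGCFL}$-hard. We also compute the tightest inequalities of an HSDBM in $\mathsf{NC}^3$, and extend the satisfiability algorithm to octagonal constraints with harmonic congruences.

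## 1 Introduction and Motivation

Difference Bound Matrices (DBMs) describe conjunctions of inequalities $x_j-x_i\le c$. They are widely used in verification and static analysis because their basic operations reduce to shortest paths. This also makes them parallelizable: about $\log n$ min-plus matrix squarings close a DBM on $n$ variables.

Pitchanathan, Cohen, Zinenko and Grosser [17] add congruences $x_i\equiv r_i \bmod d_i$ to model the strides and tiles found in compilers. Satisfiability of these *Strided DBMs* is NP-hard. In the *harmonic* case $d_1\mid d_2\mid\dots\mid d_n$, they decide it in $O(n^4)$ time, using at most $n-1$ rounds of GCD-tightening and path closure.

Each round parallelizes, but the rounds depend on one another. Rounding a bound to one stride creates a shorter path, which lets another bound be rounded to the next stride. Moreover, minima and rounded sums can act as AND and OR gates. The computation thus resembles the evaluation of a monotone circuit of depth $n$, and one might expect it to be $\mathsf P$-complete. Do harmonic strides destroy the parallelism of DBMs?

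This paper shows that they do not. The two rules of [17] can need $n-2$ rounds, so we add a third, *star-tightening*, which applies all the strides to the constraints around one central variable at once. Our main structural result is that, for a suitable center, every consequence of the system follows from three ingredients: consequences of disjoint subsystems of at most half the size, chains of polynomially many inferences, and one star-tightening.

The resulting algorithm has depth $O(\log^3 n)$ and performs $O(n^3\log n)$ arithmetic operations. This is the same work as closing a plain DBM by repeated squaring. Neither bound depends on the size of the strides or on how many distinct strides occur. In particular, HSDBM satisfiability is in $\mathsf{NC}^3$ and can be decided in polylogarithmic space. To our knowledge, membership in $\mathsf{NC}$ was not known even for star-shaped systems, which are the harmonic fuzzy simultaneous congruences of [5].

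Finally, we show that satisfiability is $\mathsf{LOGCFL}$-hard, and give parallel algorithms for inequality normalization, for inclusion over a common chain of divisors, and for octagons with harmonic congruences. The results are asymptotic, and we make no claim about performance on small systems.

## 2 Bounds, Derivations, and Pivots

We write $[n]=\{1,\dots,n\}$, and $\lfloor t\rfloor_d$ for the largest multiple of $d$ not exceeding $t$, with $\lfloor\infty\rfloor_d=\infty$. Intervals consist of integers unless stated otherwise. Logarithms are to base two.

**Definition 1 ([17]).** A *simple HSDBM* consists of positive strides $d_1\mid\dots\mid d_n$ and a matrix $c$ with entries in $\mathbb Z\cup\{\infty\}$. It denotes the system
$$x_i\in d_i\mathbb Z,\qquad x_j-x_i\le c_{ij}\qquad (i,j\in[n]).$$
A general *HSDBM* may also have remainders $x_i\equiv r_i\bmod d_i$ and constant bounds on the variables.

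As in [17, Section 3], it suffices to treat simple systems. Substituting $x_i-r_i$ removes the remainders. Constant bounds become difference bounds against a new origin variable of stride $d_n$. Adding a multiple of $d_n$ to all variables preserves solutions, so the origin can always be moved to zero.

We measure work and depth on a CREW PRAM with unit-cost addition, subtraction, multiplication, integer division and comparison. If the input numbers have $b$ bits, all our numbers will have $O(b+\log n)$ bits. A *stage* is a batch of independent operations, each of which is an arithmetic operation, a table look-up, or a sum, minimum or maximum of polynomially many numbers. A stage has depth $O(\log n)$.

We begin by path-closing the input through repeated squaring, in $O(\log n)$ stages and $O(n^3\log n)$ work. If there is a negative cycle, we reject. Otherwise we obtain an equivalent matrix $\delta$ with $\delta_{ii}=0$ and $\delta_{ik}\le\delta_{ij}+\delta_{jk}$. From now on, $\delta$ is the given system and $c\le\delta$ is a working matrix with the same solutions.

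Our analysis follows the propagation of upper bounds, using the two rules of [17, Section 3.3].

**Definition 2.** A *bound* is a pair $(i,s)\in[n]\times\mathbb Z$, read as $x_i\le s$. A *derivation* is a finite sequence of bounds in which each follows from its predecessor by one of the steps
$$(i,s)\to(j,\,s+\delta_{ij})\quad\text{(path step, if }\delta_{ij}<\infty),\qquad (i,s)\to(i,\lfloor s\rfloor_{d_i})\quad\text{(rounding step)}.$$
It is *reduced* if the successive bounds on each variable strictly decrease.

**Lemma 3.** If there is a derivation from $P$ to $(j,t)$, there is a reduced one from $P$ to some $(j,t')$ with $t'\le t$.

*Proof.* Take a shortest derivation from $P$ to any such $(j,t')$. If $(i,s)$ precedes $(i,s')$ and $s\le s'$, delete the steps between them and replay the remaining steps from $(i,s)$. Both kinds of step are monotone, so the final value does not increase. This contradicts minimality. ∎

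We want to replace every derivation by a shortcut that rounds only once.

**Definition 4.** For a working matrix $c$, put
$$\varphi_{ij}(s)=\min_{v\in[n]}\big(\lfloor s+c_{iv}\rfloor_{d_v}+c_{vj}\big).$$
The matrix *certifies* $(i,s)\Rightarrow(j,t)$ if $\varphi_{ij}(s)\le t$. Any $v$ whose term is at most $t$ is a *pivot* for this implication. The matrix is *complete* if it certifies $P\Rightarrow Q$ whenever there is a derivation from $P$ to $Q$.

We will use three immediate facts. Every solution satisfies $x_j\le\varphi_{ij}(x_i)$. A certified implication stays certified when $s$ decreases, $t$ increases, or entries of $c$ decrease. Every working matrix certifies each derivation of at most one step, with the starting variable as pivot.

**Lemma 5 (Greatest Solution Lemma).** If $c$ is complete, the system is satisfiable. For each $u\in\mathbb Z^n$, its greatest solution $x\le u$ is given by $x_j=\min_i\varphi_{ij}(u_i)$.

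*Proof.* Let $x_j$ be the infimum of all $t$ such that $(j,t)$ can be derived from some $(i,u_i)$. Then $x_j\le u_j$, and completeness gives $x_j\ge\min_i\varphi_{ij}(u_i)>-\infty$. No step improves on the bounds $(j,x_j)$, so $x$ is a solution. Conversely, every solution $x'\le u$, including $x$, satisfies $x'_j\le\varphi_{ij}(x'_i)\le\varphi_{ij}(u_i)$ for all $i$. ∎

## 3 Satisfiability

By Lemma 5, it is enough to find either a contradiction or a complete matrix. The algorithm SolveHSDBM of [17] uses the rules
$$c_{ij}\leftarrow\min_k\,(c_{ik}+c_{kj})\quad\text{(path rule)},\qquad c_{ij}\leftarrow\lfloor c_{ij}\rfloor_{\gcd(d_i,d_j)}\quad\text{(GCD-tightening rule)}.$$
After an initial path closure, each of its *rounds* tightens all entries and then path-closes the matrix. It stops at a fixpoint or a negative cycle.

### 3.1 What the two rules can do

The bound of $n-1$ rounds in [17, Theorem 19] is tight up to one round.

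**Proposition 6.** For every $n\ge4$, there is an unsatisfiable HSDBM with $n$ variables and $O(n)$-bit numbers on which SolveHSDBM needs at least $n-2$ rounds.

*Proof.* Let $m=n-2$. Put $e_k=2^{k-1}$ for $k\in[m]$ and $e_{m+1}=2^{m-1}$. Consider
$$y_k\in2^k\mathbb Z\ \ (0\le k\le m),\qquad y_{m+1}\equiv2^{m-1}\bmod 2^m,\qquad |y_k-y_0|\le e_k-1\ \ (k\in[m+1]).$$
For $k\le m$, the $k$th inequality forces $y_0\not\equiv2^{k-1}\bmod2^k$. Together these give $y_0\in2^m\mathbb Z$, which the last inequality forbids.

For $0\le r\le m-1$, define a symmetric nonnegative matrix $M^r$ with zero diagonal by setting, for $j<k$,
$$M^r_{jk}=\begin{cases}0&k\le r+1,\\ e_k-2^r&j\le r+1<k,\\ e_k&r+1<j.\end{cases}$$
It satisfies the triangle inequality. Indeed, the indices up to $r+1$ behave as a single point. A triangle on that point and two further indices $j<k$ has sides $e_j-2^r$, $e_k-2^r$, $e_k$, where $e_j\ge2^{r+1}$. A triangle on three further indices $j<k<l$ has sides $e_k,e_l,e_l$.

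We claim that the matrix after $r\le m-1$ rounds is at least $M^r$. The input dominates $M^0$, so its path closure does too. In the coordinates $y$, GCD-tightening lowers a bound to the nearest value that the two congruences allow for that difference. Let $r\le m-2$ and $j<k$. If $j\le r+1$, then $M^{r+1}_{jk}$ is a multiple of $2^j$ and is allowed for both $y_k-y_j$ and $y_j-y_k$. If $j>r+1$, then $e_k$ is allowed for both. In either case an allowed value lies between $M^{r+1}_{jk}$ and $M^r_{jk}$. So the tightened matrix dominates $M^{r+1}$, as does its path closure.

Hence the first $n-3$ rounds produce no negative cycle. ∎

The two rules are nevertheless good at composing implications. Let $\mathrm{Double}(c)$ apply the path rule once to all entries, then the GCD-tightening rule, then the path rule again. It reports unsatisfiability, written $\bot$, if the result has $c_{ij}+c_{ji}<0$ for some $i,j$, possibly equal. It takes $O(1)$ stages and $O(n^3)$ work, preserves solutions, and increases no entry.

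**Lemma 7 (Doubling Lemma).** If $c$ certifies $P\Rightarrow Q$ and $Q\Rightarrow R$, then $\mathrm{Double}(c)$ is $\bot$ or certifies $P\Rightarrow R$.

*Proof.* Let $P=(i,s)$, $Q=(j,t)$ and $R=(k,u)$, and let $v,w$ be the two pivots. With $y=\lfloor s+c_{iv}\rfloor_{d_v}$ and $y'=\lfloor t+c_{jw}\rfloor_{d_w}$, we have
$$s+c_{iv}<y+d_v,\qquad y+c_{vj}\le t,\qquad t+c_{jw}<y'+d_w,\qquad y'+c_{wk}\le u.$$
These inequalities persist as the entries decrease. The first application of the path rule gives $y+c_{vw}<y'+d_w$. Both $y$ and $y'+d_w$ are multiples of $g=\gcd(d_v,d_w)$, so after tightening
$$y+c_{vw}\le y'+d_w-g.$$
By the harmonic property, $g$ is $d_w$ or $d_v$. If $g=d_w$, the second application gives $y+c_{vk}\le u$, so $v$ is a pivot for $P\Rightarrow R$. If $g=d_v$, it gives $s+c_{iw}<y'+d_w$, so $w$ is a pivot. ∎

Thus $\lceil\log\ell\rceil$ calls to Double collapse every chain of at most $\ell$ certified implications.

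### 3.2 Star-tightening constraints

The GCD rule rounds a bound into an arithmetic progression known to contain the difference. The other variables often confine that difference to a much smaller periodic set.

Let $c$ be finite, with $c_{ij}+c_{ji}\ge0$ for all $i,j$. Fix a *center* $z\in[n]$ and define
$$A_k=[-c_{zk},\,c_{kz}]+d_k\mathbb Z,\qquad B_k=A_1\cap\dots\cap A_k,\qquad B_0=\mathbb Z.$$
Every solution has $x_z\in B_n$. By the harmonic property, $B_{k-1}$ is invariant under shifts by $d_k$, so every solution also has $x_z-x_k\in B_{k-1}$. This justifies the rule
$$[-c_{zk},c_{kz}]\ \leftarrow\ \text{the smallest interval containing }[-c_{zk},c_{kz}]\cap B_{k-1}\qquad\text{(star-tightening rule)}.$$

Let $\mathrm{Star}(c,z)$ return $\bot$ if $B_n=\varnothing$, and otherwise apply this rule for all $k$ simultaneously. In the latter case each intersection is nonempty, by periodicity, and both new endpoints of the $k$th interval lie in $B_k$.

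One call collapses a chain of any length, provided that all its links start and end at the center.

**Lemma 8 (Star Lemma).** Let $t<s$, and suppose that $c$ certifies $(z,\tau)\Rightarrow(z,\tau-1)$ for every $\tau\in(t,s]$. Then $c'=\mathrm{Star}(c,z)$ is $\bot$ or certifies $(z,s)\Rightarrow(z,t)$.

*Proof.* For every $k$, we have $\tau\notin A_k$ iff $\lfloor\tau+c_{zk}\rfloor_{d_k}+c_{kz}<\tau$. The hypothesis therefore says that $(t,s]$ misses $B_n$. Let $k$ be least such that $(t,s]$ misses $B_k$, and pick $\tau\in(t,s]\cap B_{k-1}$. Then $\tau\notin A_k$, so $y=\lfloor\tau+c_{zk}\rfloor_{d_k}$ satisfies
$$y+c'_{kz}\le y+c_{kz}<\tau<y+d_k-c_{zk}\le y+d_k-c'_{zk}.$$
The two outer numbers lie in $B_k$, hence outside $(t,s]$. So $y+c'_{kz}\le t$ and $s+c'_{zk}<y+d_k$, which makes $k$ a pivot. ∎

Although the sets $B_k$ are defined one after another, the rule can be evaluated in parallel.

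**Lemma 9.** $\mathrm{Star}(c,z)$ can be computed in $O(\log n)$ stages and $O(n^3\log n)$ work.

The proof, in Appendix A, counts the points of the sets $B_k$ by solving one triangular linear system. The new endpoints then come from longest paths in an acyclic graph.

### 3.3 Choosing a center

A derivation need not visit the center at all. We now choose a center through which its long parts can be rerouted.

Assume that $\delta$ is finite and $n\ge2$. Let $\sigma(i,j)=\delta_{ij}+\delta_{ji}$, the width of the range that the inequalities allow for $x_j-x_i$. This is a pseudometric.

**Lemma 10 (Center Lemma).** In $O(\log n)$ stages and $O(n^3\log n)$ work, one can find $z\in[n]$ and a partition of $[n]$ into *classes* of size at most $n/2$ such that
$$\sigma(i,j)\ge\sigma(i,z)/n\qquad\text{whenever $i$ and $j$ lie in different classes.}$$

*Proof.* Let $\hat\sigma(i,j)$ be the minimum, over sequences of indices from $i$ to $j$, of the largest $\sigma$-distance between consecutive members. Then
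$$\hat\sigma\le\sigma\le n\hat\sigma,\qquad \hat\sigma(i,k)\le\max\big(\hat\sigma(i,j),\hat\sigma(j,k)\big).$$
Choose a closed $\hat\sigma$-ball of least radius $R$ containing more than $n/2$ indices, and let $z$ be its center. Put $i\sim j$ if $i=j$ or $\hat\sigma(i,j)<\hat\sigma(i,z)$. The latter inequality forces $\hat\sigma(j,z)=\hat\sigma(i,z)$, so $\sim$ is an equivalence relation. If $i\not\sim j$, then $\sigma(i,z)\le n\hat\sigma(i,z)\le n\hat\sigma(i,j)\le n\sigma(i,j)$.

Singleton classes are small enough, so consider a larger class and a member $i$. If $\hat\sigma(i,z)>R$, the class is disjoint from the chosen ball. Otherwise it lies in a ball around $i$ of radius less than $R$. In both cases it has at most $n/2$ members.

Repeated min-max squaring computes $\hat\sigma$. The rest takes $O(1)$ stages and $O(n^3)$ work. ∎

**Definition 11.** For $\tau\in\mathbb Z$, a bound $(i,s)$ is *$\tau$-high* if $s\ge\tau+\delta_{zi}$, *$\tau$-low* if $s<\tau-\delta_{iz}$, and *$\tau$-central* otherwise.

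Every working matrix certifies $(z,\tau)\Rightarrow P$ for $\tau$-high $P$, and $Q\Rightarrow(z,\tau-1)$ for $\tau$-low $Q$, because these are weakenings of single path steps. The next lemma controls what happens in between.

**Lemma 12 (Switching Lemma).** A reduced derivation consisting of $\tau$-central bounds has at most $3n^3$ steps between different classes.

*Proof.* Fix a variable $i$ that occurs in the derivation, and put $w=\sigma(i,z)$ and $a=\tau-\delta_{iz}$. All bounds on $i$ have values in $[a,a+w)$, so $w>0$. Let $r$ be the number of steps from $i$ to another class.

Define the *height* of $(j,t)$ to be $t+\delta_{ji}$. By the triangle inequality, path steps never lower the height. A rounding step lowers it, *sweeping* the real interval between the two heights. Since the derivation is reduced, the intervals swept at any one variable have disjoint interiors. The total length swept within the real interval $J=[a,a+2w]$, counted with multiplicity, is therefore at most $2nw$.

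Now take two consecutive steps among our $r$ steps, starting from $(i,s)$ and $(i,s')$. The first goes to some $j$ in another class, raising the height from $s$ to $s+\sigma(i,j)\ge s+w/n$. The second starts at height $s'<s$. So the rounding steps between them sweep all of the real interval $[s,s+w/n]\subseteq J$.

It follows that $(r-1)w/n\le2nw$, so $r\le2n^2+1\le3n^2$. Summing over $i$ proves the lemma. ∎

### 3.4 Satisfiability for HSDBMs in $O(\log^3 n)$ depth

Figure 1 gives the algorithm for finite $\delta$. If any call returns $\bot$, the whole computation does.

```
1  function Complete(δ, d)
2      if n = 1 then return δ
3      find z and the classes of Lemma 10;  c ← δ
4      for each class K in parallel:  c|K×K ← Complete(δ|K×K, d|K)
5      repeat ⌈log(8n³)⌉ times:  c ← Double(c)
6      c ← Star(c, z)
7      return Double(Double(c))
```

**Fig. 1.** Parallel completion of a finite, path-closed, simple HSDBM.

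**Lemma 13.** If Complete returns $\bot$, the system is unsatisfiable. Otherwise it returns a complete matrix.

*Proof.* We use induction on $n$. Principal submatrices of $\delta$ are path-closed, so the recursive calls are legitimate. All operations preserve solutions and increase no entry, which gives the first claim. For $n=1$, a derivation from $(1,s)$ ends at the value $s$ or $\lfloor s\rfloor_{d_1}$, so $\delta$ is complete.

Let $n\ge2$ and take a derivation from $P$ to $Q$. By Lemma 3 we may assume that it is reduced. Let $c$ be the matrix after line 5. If it certifies $P\Rightarrow Q$ we are done, so suppose that it does not. Put
$$s=\min\{\tau: c\text{ certifies }P\Rightarrow(z,\tau)\},\qquad t=\max\{\tau: c\text{ certifies }(z,\tau)\Rightarrow Q\}.$$
Both exist because $c$ is finite. If $s\le t$, line 7 collapses the chain $P\Rightarrow(z,s)\Rightarrow Q$.

Otherwise fix any $\tau\in(t,s]$. Let $Q'$ be the first $\tau$-low bound of the derivation, or $Q$ if there is none. Let $P'$ be the last $\tau$-high bound at or before $Q'$, or $P$ if there is none. Define
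$$P''=\begin{cases}(z,\tau)&\text{if $P'$ is $\tau$-high},\\ P&\text{otherwise},\end{cases}\qquad Q''=\begin{cases}(z,\tau-1)&\text{if $Q'$ is $\tau$-low},\\ Q&\text{otherwise}.\end{cases}$$

The bounds strictly between $P'$ and $Q'$ are $\tau$-central. By Lemma 12, they form at most $3n^3+1$ derivations inside single classes, joined by at most $3n^3$ single steps. By induction, the matrix after line 4 certifies all these pieces. It also certifies the step leaving $P'$, the step entering $Q'$, and the implications $P''\Rightarrow P'$ and $Q'\Rightarrow Q''$. This is a chain of at most $6n^3+5\le8n^3$ implications, so $c$ certifies $P''\Rightarrow Q''$ by Lemma 7.

Three of the four possibilities for this implication are excluded:

- $P\Rightarrow Q$, by assumption;
- $P\Rightarrow(z,\tau-1)$, because $\tau-1<s$;
- $(z,\tau)\Rightarrow Q$, because $\tau>t$.

Thus $c$ certifies $(z,\tau)\Rightarrow(z,\tau-1)$, for every $\tau\in(t,s]$. By Lemma 8, the matrix after line 6 certifies $(z,s)\Rightarrow(z,t)$. Line 7 then collapses $P\Rightarrow(z,s)\Rightarrow(z,t)\Rightarrow Q$. ∎

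**Theorem 14.** Given a simple HSDBM, one can establish unsatisfiability or compute a complete matrix in $O(\log^2n)$ stages and $O(n^3\log n)$ work. Hence satisfiability of any HSDBM can be decided, and a solution found, in $O(\log^3n)$ depth and $O(n^3\log n)$ work.

*Proof.* Compute $\delta$, and run Complete in parallel on its strongly connected components, that is, on the classes of the relation $\delta_{ij}+\delta_{ji}<\infty$. Insert the resulting blocks into $\delta$. A derivation cannot return to a component it has left, so it splits into at most $n$ derivations within components and $n-1$ single steps. A further $\lceil\log 2n\rceil$ calls to Double therefore give $\bot$ or a complete matrix. Lemma 5 supplies a solution.

Outside its recursive calls, Complete uses $O(\log n)$ stages and $O(n^3\log n)$ work, by Lemmas 9 and 10. The recursion has $O(\log n)$ levels, giving $O(\log^2n)$ stages. The class sizes satisfy $\sum_K|K|^3\le n^3/4$, so the work decreases geometrically with the level.

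It remains to bound the numbers. The finite entries of $\delta$ have $O(b+\log n)$ bits. Inside Complete, each matrix passed to Double or Star satisfies $-\delta_{ji}\le-c_{ji}\le c_{ij}\le\delta_{ij}$. Each of the final $\lceil\log2n\rceil$ calls changes the largest absolute finite entry from $M$ to at most $4M+2d_n$. Thus $O(b+\log n)$ bits suffice throughout. ∎

**Corollary 15.** With all numbers in binary, HSDBM satisfiability is in logspace-uniform $\mathsf{TC}^2\subseteq\mathsf{NC}^3$. It can be decided in space $O(\log^3N)$ on inputs of length $N$.

*Proof.* Multiplication, division and iterated addition of binary integers have uniform constant-depth, polynomial-size threshold circuits [8]. So do comparisons and look-ups, and hence every stage. To make the circuit independent of the partitions, give each recursion level $n$ copies of its subcircuit for each class size, and route the classes to them by look-ups. The space bound is the standard inclusion $\mathsf{NC}^3\subseteq\mathsf{DSPACE}(\log^3N)$. ∎

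In the other direction, the problem is $\mathsf{LOGCFL}$-hard, even with power-of-two strides and a tree as constraint graph (Theorem 18).

## 4 HSDBM Normalization

A satisfiable system is *inequality-normalized* if each of its bounds is the tightest one valid on its solution set. In [17], this form is found by binary search, with $O(\log(nd_n))$ successive satisfiability checks per bound. For binary strides this is not polylogarithmic. A complete matrix lets us replace the search by a short list of candidates.

**Theorem 16.** The inequality-normalized form of a satisfiable HSDBM can be computed in $\mathsf{NC}^3$.

*Proof.* Pass to the simple form, compute a complete matrix $c$, and treat all pairs $i,j$ in parallel. We want $\lambda=\sup(x_j-x_i)$. If $\delta_{ij}=\infty$, then $\lambda=\infty$, since we may add any positive multiple of $d_n$ to all variables unreachable from $i$.

Otherwise, every solution has $x_j\le\varphi_{ij}(x_i)$. Conversely, Lemma 5 with $u_i=t$ and the other $u_k$ large gives a solution with $x_i\le t$ and $x_j=\varphi_{ij}(t)$. Hence
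$$\lambda=\max_t\min_v\lambda_v(t),\qquad\lambda_v(t)=c_{iv}+c_{vj}-\big((t+c_{iv})\bmod d_v\big),$$
where $v$ ranges over the indices with $c_{iv}$ and $c_{vj}$ finite. The values of $\lambda_v$ form a known interval $I_v$ of $d_v$ integers.

Let $t$ attain the maximum. Some $v$ has $\lambda_v(t-1)\le\lambda\le\lambda_v(t)$, so $\lambda\in I_v$. Moreover $d_v\mid t+c_{iv}$, since otherwise $\lambda_v(t-1)=\lambda_v(t)+1$. Some $w$ has $\lambda_w(t)=\lambda$, so $\lambda\in I_w$ and $\lambda\equiv c_{wj}-t\bmod d_w$. By the harmonic property,
$$\lambda\in I_v\cap I_w,\qquad\lambda\equiv c_{iv}+c_{wj}\mod\min(d_v,d_w).$$
Each pair $(v,w)$ admits at most one such number. For each of these at most $n^2$ candidates $\lambda'$, test in parallel whether the system stays satisfiable after adding $x_j-x_i\ge\lambda'$. The largest candidate that passes is $\lambda$. ∎

## 5 Operations for Abstract Interpretation

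**Inclusion and equality.** Suppose that the divisors of two HSDBMs $H$ and $H'$ together form a chain. Then $H\subseteq H'$ iff $H$ is inconsistent with the negation of each constraint of $H'$. A negated inequality is an inequality. An incongruence is expressed with one new variable:
$$x\not\equiv r\bmod d\quad\iff\quad\exists w\in d\mathbb Z:\ r+1\le x-w\le r+d-1.\tag{1}$$
These checks are independent, so inclusion and equality of such systems are in $\mathsf{NC}^3$.

**Octagonal constraints.** Sums of two variables can be handled with two runs of the algorithm.

**Theorem 17.** Satisfiability of constraints $\pm x_i\pm x_j\le\gamma$ and $\pm x_i\le\gamma$, together with congruences $x_i\equiv r_i\bmod d_i$ where $d_1\mid\dots\mid d_n$, can be decided in $O(\log^3n)$ depth and $O(n^3\log n)$ work, and is in $\mathsf{NC}^3$.

*Proof.* Following [9, 16], introduce variables $y_{\pm i}\equiv\pm r_i\bmod d_i$ standing for $\pm x_i$. Write each inequality as $y_p-y_q\le\gamma$, after doubling the unary ones, and include its mirror image $y_{-q}-y_{-p}\le\gamma$. This gives an HSDBM $H$. Its solutions are closed under the map $y\mapsto y^*$, where $y^*_p=-y_{-p}$. They are also closed under componentwise minimum and maximum, and hence under medians.

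Call a solution *balanced at $i$* if $y_{-i}=-y_i$. We seek one that is balanced everywhere. It suffices to find one for each $i$ separately: if $y$ is balanced on a set $I$ and $y'$ is balanced at $i$, the median of $y,y^*,y'$ is balanced on $I\cup\{i\}$.

Apply Theorem 14 to $H$, rejecting if it is unsatisfiable, and express the functions $\varphi$ in the coordinates $y$. Put
$$T_i=\{t:\ \varphi_{i,-i}(t)\ge-t\ \text{ and }\ \varphi_{-i,i}(-t)\ge t\}.$$
The first condition is a conjunction of $O(n)$ inequalities $t+\lfloor t+\alpha\rfloor_d+\beta\ge0$. Each is equivalent to $t\ge\min_{w\in d\mathbb Z}\max(w-\alpha,-\beta-w)$, where the minimum occurs at one of the two multiples of $d$ adjacent to $(\alpha-\beta)/2$. The second condition gives upper bounds in the same way. So the $T_i$ are intervals, computable in $O(1)$ stages.

We accept iff $H$ has a solution with $y_i\in T_i$ for all $i\in[n]$. A solution balanced everywhere passes this test. Conversely, let $y$ pass it, fix $i$, and put $t=y_i$. The solutions $y$ and $y^*$ show that $\varphi_{ii}(t)\ge t$ and $\varphi_{-i,-i}(-t)\ge-t$. Apply Lemma 5 with $u_i=t$, $u_{-i}=-t$ and the other entries large. Since $t\in T_i$, the resulting solution takes the values $t$ and $-t$ at $i$ and $-i$, so it is balanced at $i$. ∎

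## 6 Related Work

The domain, the reduction to simple systems, and the path and GCD-tightening rules come from Pitchanathan et al. [17]. Integer programs with two variables per inequality are NP-hard [14]. Their monotone case has pseudo-polynomial algorithms [1, 10], whose cost depends on the ranges of the variables.

Several sequential algorithms exploit divisibility. The closest to ours is that of Deppert, Jansen and Klein [5], whose harmonic fuzzy simultaneous congruences define exactly sets of the form $B_n$. They decide nonemptiness in $O(n^2)$ time and find the least nonnegative element in $O(n^3)$ time, processing one divisor at a time. Lemma 9 is a parallel counterpart of these computations. De Vlas [19] solves systems $p^ax-p^{a'}y\le\gamma$ in polynomial time for a fixed base $p$, which covers strides that are powers of $p$.

On the parallel side, Lueker, Megiddo and Ramachandran [15] treat two-variable inequalities over the rationals in polylogarithmic time with $n^{O(\log n)}$ processors. General arc consistency is $\mathsf P$-complete [13], and Berkholz and Verbitsky [2] bound the depth of propagation algorithms from below. Proposition 6 is a bound of that kind for the rules of [17].

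Our proofs use some familiar tools. The pseudometric $\sigma$ is the roundtrip distance of [3], $\hat\sigma$ is its single-linkage ultrametric [12], and the choice of $z$ is a centroid argument. Refuting the values of one variable separately, as in Lemma 13, recalls singleton consistency [4], although our algorithm never enumerates those values. Parallel path computations and triangular systems are standard [11]. The hardness proof passes through tree-shaped constraint problems, whose connection to $\mathsf{LOGCFL}$ is due to Gottlob, Leone and Scarcello [6]. See [7] for background on $\mathsf{NC}$ and $\mathsf P$-completeness.

## 7 Conclusion

Path closure and GCD-tightening can need linearly many rounds on an HSDBM. Adding star-tightening at recursively chosen centers decides satisfiability in $O(\log^3n)$ depth and $O(n^3\log n)$ work, and the same bounds hold for octagons with harmonic congruences. Inequality normalization is also in $\mathsf{NC}^3$.

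We have not determined the exact complexity between $\mathsf{LOGCFL}$ and $\mathsf{TC}^2$. In particular, we do not know whether HSDBM satisfiability is in $\mathsf{NC}^2$, as DBM satisfiability is. Parallel normalization of the congruences is also left open.

## A Deferred Proofs

**Lemma 9.** $\mathrm{Star}(c,z)$ can be computed in $O(\log n)$ stages and $O(n^3\log n)$ work.

*Proof.* We first construct counting functions for the sets $B_k$, then evaluate them in parallel, and finally locate the new endpoints.

*Counting.* Put $\alpha_k=-c_{zk}$ and $\beta_k=\min(c_{kz}+1,\alpha_k+d_k)$, so that $A_k=[\alpha_k,\beta_k)+d_k\mathbb Z$. Let
$$\nu_k(t)=\lfloor(t-\alpha_k)/d_k\rfloor,\qquad\psi_k(t)=\min\big(t-\nu_k(t)d_k,\ \beta_k\big).$$
Starting from $N_0(t)=t$, define
$$\mu_k=N_{k-1}(\beta_k)-N_{k-1}(\alpha_k),\qquad N_k(t)=\nu_k(t)\mu_k+N_{k-1}(\psi_k(t)).$$
We claim that $N_k(t+1)-N_k(t)$ is $1$ for $t\in B_k$ and $0$ otherwise. Let $\bar t=t-\nu_k(t)d_k\in[\alpha_k,\alpha_k+d_k)$. Then
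$$N_k(t+1)=\nu_k(t)\mu_k+N_{k-1}\big(\min(\bar t+1,\beta_k)\big).$$
This is immediate if $\bar t+1<\alpha_k+d_k$, and follows from the definition of $\mu_k$ otherwise. By induction, the difference is $1$ if $\bar t<\beta_k$ and $\bar t\in B_{k-1}$, and $0$ otherwise. This proves the claim. In particular, $0\le\mu_k\le d_k$, and $B_n$ is empty iff $\mu_n=0$.

*Parallel evaluation.* Unrolling the recurrence gives
$$N_k(t)=t_0+\sum_{j=1}^k\nu_j(t_j)\,\mu_j,\qquad\text{where }t_k=t\text{ and }t_{j-1}=\psi_j(t_j).\tag{2}$$
Let $X=\{\alpha_k,\beta_k,c_{kz}+1:k\in[n]\}$. Define $f_j:X\to X$ by $f_j(q)=q$ if $q\in A_j$, and $f_j(q)=\beta_j$ otherwise. The function $\psi_j$ has period $d_j$, and $\psi_j(q)\equiv f_j(q)\bmod d_j$.

Suppose that $t\equiv q\bmod d_k$ with $q\in X$. Put $q_k=q$ and $q_j=(f_{j+1}\circ\dots\circ f_k)(q)$. Downward induction and the harmonic property give $t_j\equiv q_j\bmod d_j$, and hence $t_{j-1}=\psi_j(q_j)$, for all $j\in[k]$.

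We tabulate all $O(n^2)$ compositions of consecutive maps $f_j$, each from two of about half its length. This takes $O(\log n)$ stages and $O(n^3)$ work. For any $t$ as above, the coefficients in (2) are then available in $O(1)$ stages and $O(n)$ work.

Substituting (2) into the definition of each $\mu_k$ gives an explicit system $\mu=a+L\mu$ with $L$ strictly lower triangular. Its solution is
$$\mu=\prod_{i=0}^{\lceil\log n\rceil}\big(I+L^{2^i}\big)\,a.$$
This takes $O(\log n)$ matrix products. We compute them modulo $d_n+1$, which keeps the numbers short and determines $\mu$. Afterwards, each $N_k(t)$ with $t$ congruent modulo $d_k$ to a given member of $X$ costs $O(1)$ stages and $O(n)$ work.

*Endpoints.* Assume that $B_n\ne\varnothing$. The new entry $c'_{kz}$ is the largest element of $B_{k-1}$ not exceeding $c_{kz}$. Put $g_k=c_{kz}-c'_{kz}$. For $w<k$, let $\rho_{kw}=(c_{kz}-c_{wz})\bmod d_w$. Draw an arc $k\to w$ of weight $\rho_{kw}$ if $(c_{kz}-\rho_{kw},c_{kz}]$ misses $B_w$, that is, if
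$$N_w(c_{kz}+1)=N_w(c_{kz}+1-\rho_{kw}).$$
The two arguments are congruent modulo $d_w$ to $c_{kz}+1$ and $c_{wz}+1$, both in $X$. So all arcs are found in $O(1)$ stages and $O(n^3)$ work. We claim that
$$g_k=\max\big(\{0\}\cup\{\rho_{kw}+g_w: k\to w\}\big).\tag{3}$$

Let $p_w=c_{kz}-\rho_{kw}-g_w$. Since $c_{kz}-\rho_{kw}\equiv c_{wz}\bmod d_w$, periodicity shows that $p_w$ is the largest element of $B_{w-1}$ not exceeding $c_{kz}-\rho_{kw}$. Also $p_w\equiv c'_{wz}\bmod d_w$, so $p_w\in B_w$. If $k\to w$, it follows that $p_w$ is the largest element of $B_w$ not exceeding $c_{kz}$. As $B_{k-1}\subseteq B_w$, we get $c'_{kz}\le p_w$. This proves "$\ge$" in (3).

Conversely, suppose that $g_k>0$. Let $w$ be least such that $(c'_{kz},c_{kz}]$ misses $B_w$, so that $1\le w<k$. By minimality, this interval contains a point outside $A_w$, whereas $c'_{kz}\in A_w$. So some $t\in[c'_{kz},c_{kz})$ has $t\in A_w$ and $t+1\notin A_w$, which forces $t\equiv c_{wz}\bmod d_w$. Hence $c_{kz}-\rho_{kw}\ge t\ge c'_{kz}$, and $k\to w$ is an arc. Now both $p_w$ and $c'_{kz}$ are the largest element of $B_w$ not exceeding $c_{kz}$, which proves (3).

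Thus $g_k$ is the largest weight of a path from $k$ in an acyclic graph on $n$ vertices, and $O(\log n)$ max-plus squarings compute it. The lower endpoints follow by applying the same procedure to the sets $-A_k$. ∎

**Theorem 18.** Satisfiability of simple HSDBMs is $\mathsf{LOGCFL}$-hard under logspace reductions, even when all strides are powers of two and the undirected constraint graph is a tree.

*Proof.* By [18], every language in $\mathsf{LOGCFL}$ has logspace-uniform circuits of polynomial size and logarithmic depth, with binary AND gates, unbounded OR gates, and negations only at the inputs. Substitute the input, so that the literals become constants. Let $h$ be the logarithmic depth bound. Number the gates $0,\dots,K-1$, padding with false constants so that $K\ge2$ is a power of two.

Consider labelings of the complete binary tree of height $h$ by gates, subject to these conditions:

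- the root carries the output gate, and each leaf carries a true constant;
- the two children of an AND gate carry its first and second input;
- each child of an OR gate carries one of its inputs;
- each child of a constant carries that constant.

By induction on the height, such a labeling exists iff the circuit accepts. The conditions forbid certain labels at a node and certain pairs of labels on an edge.

Give each node $p$ of height $\ell$ a variable $y_p$ of stride $K^\ell$, and read its label as $\lambda_p=(y_p/K^\ell)\bmod K$. For each child $q$ of $p$, impose $0\le y_q-y_p\le K^\ell-1$. This says that $y_q=y_p+\lambda_qK^{\ell-1}$. Every labeling arises in this way, and
$$y_p\equiv\lambda_pK^\ell,\qquad y_q\equiv\lambda_pK^\ell+\lambda_qK^{\ell-1}\pmod{K^{\ell+1}}.$$
Each forbidden label or pair is therefore one incongruence modulo a power of $K$. By (1), it is expressed by attaching a new leaf to the constraint graph.

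The resulting HSDBM is satisfiable iff the circuit accepts. It has $O(2^hK^2)$ variables and numbers of $O(h\log K)$ bits, and can be written down in logarithmic space. ∎
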